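# Can One Repair the Bootstrap After Model Selection by Iterating It?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leeb and Pötscher (2008) showed that the distribution of a post-model-selection estimator typically cannot be estimated uniformly consistently, by resampling or otherwise. We show that the ordinary plug-in bootstrap nevertheless gives uniformly valid inference if the null hypothesis is imposed in resampling and Beran's prepivoting step is repeated a number of times drawn uniformly from $\{1,\dots ,K\}$. In the Gaussian linear model with $P$ regressors, and for every selection rule, the coverage error is of order $K^{-1/2}+(n-P)^{-1/4}$ uniformly in the parameters, up to logarithmic factors and a constant depending on $P$. The same rate in $K$ holds asymptotically in two further settings. One is the residual bootstrap after general-to-specific testing, with i.i.d. errors and a target involving a protected coefficient. The other is an *arbitrary* statistic in a locally asymptotically normal parametric model, with an efficient estimator and finitely many replications per step. If the null is not imposed, iteration is exponentially unstable, to first order, already in a two-regressor example. We do not prove convergence along the full sequence of depths, or optimality of power.

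*AMS Mathematics Subject Classification:* 62F40, 62F25, 62F12, 62J05.

## 1 Introduction and Overview

The distribution of an estimator computed after model selection changes appreciably when the parameter moves by $O(n^{-1/2})$, and the data cannot reliably detect such moves. Leeb and Pötscher (2008) turned this observation into minimax lower bounds. Outside an asymptotically orthogonal case, no estimator of that distribution is locally uniformly consistent. Their bounds cover all resampling methods. They left open what this implies for valid inference.

Later work obtained valid inference by other means. Andrews and Guggenberger (2009) and McCloskey (2017) maximize critical values over nuisance parameters. Berk et al. (2013) use simultaneous intervals for a model-dependent target. In related non-regular problems, Moreira (2003), Barber and Janson (2022) and Tuvaandorj (2026) condition on exactly or approximately sufficient statistics. We ask whether the bootstrap can correct itself without any such device.

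The natural candidate is iteration (Beran (1987, 1988), Loh (1987), Hall and Martin (1988)). One treats the bootstrap $p$-value as a new statistic, bootstraps it, and repeats. The classical theory uses Edgeworth expansions to show that this refines a bootstrap which is already consistent. Much less is known when the bootstrap is inconsistent:

- Cavaliere and Georgiev (2020) give conditions under which a bootstrap with a random limit is valid.
- Cavaliere et al. (2024) show that one extra step removes certain asymptotic biases.
- Shimodaira (2008) studies non-smooth regions by Fourier methods, after linearizing around a flat boundary; see also Shimodaira (2014).
- Davidson (2017) proposes convergence of the iterated $p$-values to uniformity as the criterion of bootstrap validity, and examines it in a finite discrete model.

To fix ideas, let the null model have a sufficient statistic $S\sim N(\gamma ,I_m)$, with $\gamma$ an unknown nuisance parameter. Let $T$ be any statistic, and let $p_k$ be its $k$-fold bootstrap $p$-value. Each resampling step plugs in $S$ for $\gamma$ and uses $N$ replications. We prove that for $K\geq 3$
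$$
\sup_{\gamma}\ \sum_{k=1}^{K}\ \sup_{\alpha}\big|\mathbb P_\gamma (p_k\le \alpha )-\alpha \big|^2\ \le\ C_m\log (N+1)\,(\log K)^{5m}. \tag{1.1}
$$
Nothing is assumed about $T$. At each $\gamma$, all but polylogarithmically many of the first $K$ depths therefore give a nearly exact test, and a randomly chosen depth is nearly exact uniformly in $\gamma$. The effect is not due to simulation noise. For $N=\infty$, the factor $\log(N+1)$ is replaced by an entropy, which we bound for every model selection rule.

The bound involves no prior and no averaging over $\gamma$. This matters here, because the failures found by Leeb and Pötscher occur on shrinking neighborhoods, which an average over the parameter space would miss. The main work in the proof is to localize an entropy inequality to such neighborhoods.

Section 2 treats linear regression. Section 3 gives the general inequality and applies it to locally asymptotically normal models. Section 4 collects remarks, Section 5 discusses the mechanism and the limits of the results, and Section 6 concludes. Proofs are in the appendices.

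We write $\varphi_t$ for the $N(0,tI_m)$ density, $\Phi$ for the standard normal cdf, $\lambda$ for the uniform law on $[0,1]$, and $\mathrm{KL}$ for Kullback–Leibler divergence. The total variation distance is $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$. Constants $C$ may change from line to line.

## 2 Results for Post-Model-Selection Estimators

### 2.1 The Iterated Bootstrap

Suppose we have a null hypothesis, a rule that fits a null distribution to each data set, and a real statistic $T$ whose large values are significant. Put $p_0=-T$. Given $p_k$, let $\Pi$ be the law of $p_k$ under the fitted distribution, and let $U$ be a fresh uniform variable.

- The *ideal* bootstrap, denoted $N=\infty$, sets $p_{k+1}=\Pi((-\infty ,p_k))+U\,\Pi(\{p_k\})$.
- With $N<\infty$ replications, we draw $N$ data sets from the fitted distribution and compute $p_k$ independently on each, refitting at every stage. If $J$ of these values rank below the observed $p_k$, with ties broken at random, then $p_{k+1}=(J+U)/(N+1)$.

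Thus $p_1$ is the usual bootstrap $p$-value and $p_2$ is the double bootstrap $p$-value. Throughout, $\kappa$ is uniform on $\{1,\dots ,K\}$, $K\ge 3$, and independent of everything else.

### 2.2 Validity Results

Consider
$$
Y=X\theta +u,\qquad u\sim N(0,\sigma ^2I_n),
$$
where $X$ is a non-stochastic $n\times P$ matrix of rank $P$ and $\nu =n-P+1\ge 3$. The target is $a'\theta$, with $a\neq 0$.

There are $M$ candidate subsets $r$ of the regressors, with restricted least-squares estimators $\tilde\theta(r)$. An arbitrary measurable rule $\hat r$ selects one of them, and $\tilde\theta =\tilde\theta(\hat r)$. Let $\tau_r\in[0,1]$ be the ratio of the standard deviation of $a'\tilde\theta(r)$ to that of the full-model estimator. Let $\tau$ be the smallest nonzero $\tau_r$, with $\tau=1$ if there is none.

To test $a'\theta =b$, use $T=|a'\tilde\theta -b|$. Resample from $N(X\bar\theta ,\bar\sigma ^2I_n)$, where $\bar\theta$ is the least-squares estimator subject only to $a'\theta=b$, and $\bar\sigma^2=|Y-X\bar\theta|^2/\nu$. Selection is repeated on every resample. Inverting the tests gives
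$$
\mathcal C_{k,\alpha}=\{b:\ p_k(b)>\alpha \}.
$$

**Theorem 2.1.** *Let $1\le N\le \infty$, $L=\lceil \log \min (K,\nu )\rceil$, and*
$$
B=\min \{\log (N+1),\ 1+\log (M/\tau )\}.
$$
*For every design and every selection rule,*
$$
\sup_{\theta ,\,\sigma,\,0<\alpha<1}\Big|\mathbb P_{\theta ,\sigma }\big(a'\theta \in \mathcal C_{\kappa ,\alpha}\big)-(1-\alpha )\Big|\ \le\ C\,L^{3P+8}\Big(\sqrt{B/K}+\nu ^{-1/4}\Big),
$$
*where $C$ depends only on $P$.*

The theorem covers testing procedures, AIC, BIC, cross-validation and least squares after the Lasso. It does not require $\tilde\theta$ to be uniformly $\sqrt n$-consistent.

For the procedure studied by Leeb and Pötscher (2008), normality can be dropped. That procedure always retains the first $\mathcal O$ regressors. For $q=P,P-1,\dots ,\mathcal O+1$, it tests the last coefficient in the model with the first $q$ regressors, and it stops at the first rejection. The $t$-tests use the full-model variance estimator and fixed critical values in $(0,\infty)$.

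**Theorem 2.2.** *Let the errors be i.i.d. with a fixed law having mean zero and finite positive variance. Suppose that $X'X/n\to Q$, with $Q$ nonsingular, and that the largest leverage tends to zero. Let $\tilde\theta$ come from the general-to-specific procedure, with $1\le\mathcal O<P$ and $(a_1,\dots ,a_{\mathcal O})\neq 0$. Resample by adding to $X\bar\theta$ independent draws from the centered entries of $Y-X\bar\theta$. Then, for $1\le N\le \infty$,*
$$
\limsup_{n\to \infty }\ \sup_{\theta ,\alpha }\Big|\mathbb P_{\theta }\big(a'\theta \in \mathcal C_{\kappa ,\alpha }\big)-(1-\alpha )\Big|\le C\,(\log K)^{3P}K^{-1/2},
$$
*where $C$ depends only on $P$, $Q$ and $a$.*

At any fixed depth, the ideal iterated set shrinks at least at the rate of the single-bootstrap sets.

**Proposition 2.3.** *In the setting of Theorem 2.1, let $N=\infty$, let $P$ be fixed, and let $M/\tau$ stay bounded as $n\to\infty$. For each $k\geq1$ and $\alpha\in(0,1)$ there is $\alpha'>0$ such that $\mathcal C_{k,\alpha}\subseteq \mathcal C_{1,\alpha'}$ almost surely for all large $n$.*

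### 2.3 Instability When the Null Is Not Imposed

For confidence intervals it is common to resample from the unrestricted fit instead. This version behaves quite differently.

Take two regressors and known variance. Let $V$ be the standardized error of the full-model estimator of $\theta_1$, and let $Z$ be the standardized estimator of $\theta_2$. Then $V\sim N(0,1)$ and $Z\sim N(\gamma,1)$ are jointly normal, with some correlation $\rho$. The restricted estimator has error $V-\rho Z$. Giving it the weight $\epsilon e^{-Z^2/2}$ produces a model average with error
$$
R_0=V-\epsilon \psi (Z),\qquad \psi (z)=\rho z e^{-z^2/2}.
$$
Let $J_k(\gamma ,\cdot )$ be the cdf of $R_k$. On the normal scale, ideal prepivoting from the unrestricted fit is
$$
R_{k+1}=\Phi ^{-1}(J_k(Z,R_k)).
$$
The one-sided confidence set of depth $k$ and nominal level $\Phi(x)$ has coverage $J_k(\gamma ,x)$.

**Theorem 2.4.** *Let $0<|\rho |<1$ and $x\ne 0$. For each fixed $k$, as $\epsilon \downarrow 0$,*
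$$
J_k(\gamma ,x)=\Phi (x)+\epsilon A_k(\gamma )+o(\epsilon )
$$
*uniformly in $\gamma$. For some $c>0$ and all large $k$,*
$$
\sup_\gamma |A_k(\gamma )|\ge \frac ck\,\Big(1+\exp \Big\{-\frac{\pi ^2(1-\rho ^2)}{2\rho ^2x^2}\Big\}\Big)^{k}.
$$

For $\rho=0.9$ and level $0.95$, the base of the exponential is about $1.65$. The condition $\rho\neq0$ is also the one under which the impossibility theorem of Leeb and Pötscher applies.

## 3 Extensions to Arbitrary Statistics and Other Models

Let $\{\mathbb P_\gamma\}$ be a null model indexed by a subset of $\mathbb R^m$, $m\geq1$. Let $S$ be an estimator with values in that subset, and let the fitted distribution be $\mathbb P_S$. Assume that the conditional law $F_{0,s}$ of $p_0$ given $S=s$ does not depend on $\gamma$. This holds, for example, if $S$ is sufficient. Write $\Pi_{k,\gamma}$ for the law of $p_k$ under $\mathbb P_\gamma$.

**Theorem 3.1.** *There is an absolute constant $C_0\geq 1$ with the following property. Let $L\ge1$ be an integer, and let the parameter set contain $\mathcal B=\{s:|s|\le C_0L^5\}$. Assume:*

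*(a) For some $\varepsilon\in[0,1/2]$, all $\gamma \in \mathcal B$ and all Borel sets $A\subseteq \mathcal B$,*
$$
\mathbb P_\gamma (S\in A)\ge (1-\varepsilon )\int_A\varphi _1(s-\gamma )\,ds .
$$

*(b) Either $N<\infty$ and $B=\log(N+1)$, or there is a probability measure $\mu$ with $\mathrm{KL}(F_{0,s}\Vert \mu )\le B<\infty$ for all $s\in\mathcal B$.*

*Then, with $C$ depending only on $m$,*
$$
\sum_{k=1}^K\ \sup_{|\gamma |\le L^4}\Vert \Pi _{k,\gamma }-\lambda \Vert ^2\ \le\ C L^{5m}\big(B+K\varepsilon +Ke^{-L}\big). \tag{3.1}
$$

In the Gaussian shift model we may take $\varepsilon=0$ and $L=\lceil\log K\rceil$, and place the origin anywhere. This gives (1.1).

Exact sufficiency is not needed asymptotically. Let $\{\mathbb P_{n,\eta}\}$ be null models indexed by an open subset of $\mathbb R^m$, and resample from $\mathbb P_{n,\hat\eta_n}$. Let $\eta_n$ converge to a point of that set, let $I$ be positive definite, and put
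$$
\eta _n(h)=\eta _n+(nI)^{-1/2}h,\qquad S_n=(nI)^{1/2}(\hat\eta _n-\eta _n).
$$
Assume that, under $\mathbb P_{n,\eta_n}$ and for all $h_n\to h$,
$$
\log \frac{d\mathbb P_{n,\eta _n(h_n)}}{d\mathbb P_{n,\eta _n}}=h'S_n-\frac{|h|^2}{2}+o_{\mathbb P}(1),\qquad S_n\Rightarrow N(0,I_m). \tag{3.2}
$$
This is local asymptotic normality together with efficiency of $\hat\eta_n$.

**Theorem 3.2.** *Assume (3.2) and $N<\infty$. For every sequence of statistics $T_n$,*
$$
\limsup_{n\to \infty }\sum_{k=1}^K\ \sup_{|h|\le (\log K)^4}\ \sup_\alpha \big|\mathbb P_{n,\eta _n(h)}(p_k\le \alpha )-\alpha \big|^2\le C\log (N+1)(\log K)^{5m},
$$
*where $C$ depends only on $m$. If (3.2) holds for every convergent sequence in a compact set $H$, with $I$ depending on the limit, then*
$$
\limsup_{n\to \infty }\ \sup_{\eta \in H,\,\alpha }\big|\mathbb P_{n,\eta }(p_\kappa \le \alpha )-\alpha \big|\le C\,(\log K)^{5m/2}\sqrt{\log (N+1)/K}.
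$$

The statistics need not be continuous or regular, and they need not have a limit distribution.

In the Gaussian shift model, a stopping rule can replace the random depth. Partition $\mathbb R^m$ into unit cubes. For a cube $\mathcal Q$ and $0<\delta<1$, let
$$
k_\delta (\mathcal Q)=\min \Big\{k\ge 1:\ \sup_{\gamma \in \mathcal Q}\Vert \Pi _{k,\gamma }-\lambda \Vert \le \delta \Big\}.
$$
This number involves no unknown quantity. Let $p^\ast$ be the $p$-value of depth $k_\delta(\mathcal Q)$, where $\mathcal Q$ is the cube containing $S$.

**Proposition 3.3.** *In the setting of Theorem 3.1, let $S\sim N(\gamma ,I_m)$ for all $\gamma \in \mathbb R^m$. Suppose that (b) holds on every ball of every radius $R$, with $B\le B_0\log (2+R)$. Then $k_\delta(\mathcal Q)\le C\delta^{-3}$ for all $\mathcal Q$, where $C$ depends only on $m$ and $B_0$. As $\delta\downarrow0$, the law of $p^\ast$ tends to $\lambda$ in total variation, uniformly in $\gamma\in\mathbb R^m$.*

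## 4 Remarks and Extensions

**Remark 4.1.** For finite $N$, the proof of Theorem 2.1 does not use the form of $T$ if we take $B=\log(N+1)$. It therefore also covers shrinkage estimators and model averages.

**Remark 4.2.** For $N=\infty$, condition (b) cannot simply be omitted. Let $S\sim N(\gamma,1)$ and $T=\cos S$, and let $x$ be the distance from $S$ to $2\pi\mathbb Z$. Then $p_1$ is the standard normal measure of $[-2x,0]+2\pi\mathbb Z$, which is strictly increasing in $x$. Hence $p_k=p_1$ for all $k$. The law of $p_1$ depends on $\gamma$, since $\mathbb E_\gamma\cos S=e^{-1/2}\cos\gamma$.

**Remark 4.3.** The fitted value must be allowed to fluctuate. If all data sets are resampled from one fixed $\mathbb P_0$, then the ideal $p_1$ is uniform under $\mathbb P_0$, and $p_k=p_1$ for all $k$. Resampling from a consistently selected submodel treats locally small coefficients in this way. Our results use the unselected null fit, even though it makes the single bootstrap inconsistent.

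## 5 On the Scope of the Validity Results

There is no conflict with the impossibility theorem. That theorem concerns the error of an estimated cdf. Validity requires only that the $p$-value be nearly uniform, which can happen even when the estimated cdf stays random.

The proof follows the divergence from uniformity of the conditional law of $p_k$ given $S$. Split the Gaussian resampling step into two halves. Formally, after integration over all values of $S$, one prepivoting step lowers this divergence by at least the integrated divergence of the law of $p_k$ after a half step. Telescoping divergences in this way is familiar from iterative $I$-projection (Csiszár (1975)).

The integral over all values of $S$ need not be finite, so we must use a weight, of width $w$ say. The weight creates an error at each step. The direct bound on that error is of order $w^{-2}$, and passing from the weighted average to a single parameter costs a factor $w^m$. For $m\ge2$ this gives nothing. Lemmas A.1 and A.2 use the analyticity of Gaussian convolutions to show that the error is at most half of the decrease itself, up to an exponentially small remainder. A polylogarithmic width then suffices.

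The results have the following limits.

- We control most depths, a random depth and, in the Gaussian shift model, a stopping rule. We do not show that the error tends to zero along the full sequence of depths.
- We do not show that $p_k$ converges to the exact conditional $p$-value given $S$. Nor do we claim that $\mathcal C_{\kappa,\alpha}$ is shorter than the full-model $t$-interval. In Proposition 2.3, $\alpha'$ depends on $k$.
- The bounds deteriorate quickly with the dimension, and a literal implementation costs about $(N+1)^K$ evaluations of $T$.
- Theorem 2.4 is a first-order statement in $\epsilon$. It does not establish divergence at a fixed $\epsilon$.

## 6 Conclusions

Bootstrap iteration can produce first-order validity where the bootstrap itself lacks it. With the null imposed and the depth randomized, it calibrates tests based on any post-model-selection estimator in the Gaussian linear model, uniformly in the parameters. With an efficient estimator and finitely many replications, it does so asymptotically for any statistic in a locally asymptotically normal parametric model. Valid inference by resampling alone is therefore possible even when the sampling distribution cannot be estimated.

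## Appendix A: Auxiliary Lemmas

For $x,y\ge0$, with the usual conventions, put
$$
\Psi (x)=x\log x-x+1,\qquad d(x,y)=x\log (x/y)-x+y .
$$
Both functions are nonnegative and convex, and $\Psi (x)\ge (\sqrt x-1)^2$.

Let $\mu$ be a probability measure on $\mathbb R$. Let $f_s\ge0$, $s\in\mathbb R^m$, be jointly measurable functions with $\int f_s\,d\mu \le 1$. For $t\in [1/3,1/2]$ define
$$
u_g=\int \varphi _t(s-g)f_s\,ds,\qquad D(g)=\int \Psi (u_g)\,d\mu .
$$
If $h(x,y)$ is nonnegative, convex and positively homogeneous, Jensen's inequality gives
$$
\int h(u_g,u_{g'})\,d\mu \le \int h\big(\varphi _t(s-g),\varphi _t(s-g')\big)\,ds. \tag{A.1}
$$

**Lemma A.1.** *Let $L\ge1$ be an integer, $e$ a unit vector, and $0\le \delta \le L^{-4}/32$. With an absolute constant $C$,*
$$
\int d(u_g,u_{g+\delta e})\,d\mu \le C\delta L^4\Big(D(g)+\int_0^1D(g+ye)\,dy\Big)+C\exp(-L).
$$

**Proof.** Write $u=u_g$ and $u'=u_{g+\delta e}$, and put
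$$
\Delta =\int \frac{(u-u')^2}{u+u'}\,d\mu\le 2 .
$$
Treating $x\le4y$ and $x>4y$ separately shows that
$$
d(x,y)\le \frac{5(x-y)^2}{x+y}+2x\log _+\frac{x}{2y}.
$$
By (A.1), the integral of the last term at $(u,u')$ is at most
$$
2\,\mathbb E\big(\delta ^2/(2t)+\delta Z/\sqrt t-\log 2\big)_+ ,
$$
with $Z$ standard normal. Using $x_+\le \exp(2Lx)$ and $\delta L\le1$, this is at most $C4^{-L}$. It remains to bound $\Delta$.

Let $\chi =(u-u')/(u+u')$, with $0/0=0$, so that $|\chi|\le1$. Put
$$
v(y)=\int \chi\, u_{g+ye}\,d\mu ,\qquad \bar v=\int \chi \,d\mu .
$$
Then $\Delta =v(0)-v(\delta )$.

The function $v$ is a Gaussian convolution of a function bounded by one. It is therefore entire, with $|v(z)|\le \exp ((\operatorname{Im}z)^2/(2t))$. By Cauchy's estimate on $|z|=4$, its Taylor polynomial of degree $L$ is within $C4^{-L}$ of $v$ on $[0,1]$.

Every polynomial $q$ of degree at most $L$ satisfies, on $[0,1]$,
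$$
\sup |q'|\le 2L^2\sup |q|\le 2L^2(L+1)^2\int_0^1|q| .
$$
The first step is Markov's polynomial inequality. The second follows from $\sup q^2\le (L+1)^2\int_0^1 q^2$, obtained by expanding $q$ in Legendre polynomials. Applying this to the Taylor polynomial minus $\bar v$ gives
$$
\Delta \le 8\delta L^4\int_0^1|v(y)-\bar v|\,dy+C4^{-L}. \tag{A.2}
$$

From $x-1=(\sqrt x-1)^2+2(\sqrt x-1)$ we obtain
$$
|v(y)-\bar v|\le 2D(g+ye)+\int \chi ^2d\mu .
$$
From $1\le 2u+2(\sqrt u-1)^2$ we obtain $\int \chi ^2d\mu \le 2\Delta +2D(g)$. Insert both bounds in (A.2). The resulting coefficient of $\Delta$ on the right is $16\delta L^4\le1/2$, so that term can be moved to the left. $\square$

For a small absolute constant $c\in(0,1/12]$, fixed in the next proof, set
$$
\beta =cL^{-9},\qquad t=\frac1{2+\beta },\qquad w^2=\frac t\beta ,\qquad G\sim N(0,w^2I_m),\qquad G'=(1+\beta )G .
$$
Then $w\ge \max (L^4,2\sqrt L)$ and $w\le CL^5$. In the next two lemmas, $C$ depends only on $m$.

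**Lemma A.2.** *If $c$ is small enough, then*
$$
\mathbb E\int d(u_G,u_{G'})\,d\mu \le \tfrac12\,\mathbb ED(G)+Ce^{-L}.
$$

**Proof.** Let $\mathcal A=\{0<|G|\le 2w\sqrt L\}$. On $\mathcal A$ we have $\delta :=\beta |G|\le 2\sqrt c\,L^{-4}$. For small $c$, Lemma A.1 therefore applies in the direction $G/|G|$.

For $0\le y\le1$, the map $g\mapsto g+yg/|g|$ is injective and has Jacobian at least one. For $0<|g|\le 2w\sqrt L$,
$$
\frac{\varphi _{w^2}(g)}{\varphi _{w^2}(g+yg/|g|)}\le \exp \frac{|g|+1/2}{w^2}\le e^2 .
$$
Hence $\mathbb E[1_{\mathcal A}D(G+yG/|G|)]\le e^2\,\mathbb ED(G)$. The contribution of $\mathcal A$ is thus at most $C'\sqrt c\,\mathbb ED(G)+Ce^{-L}$, with $C'$ absolute. Choose $c$ so that $C'\sqrt c\le1/2$.

By (A.1), $\int d(u_G,u_{G'})\,d\mu \le \beta ^2|G|^2/(2t)=\beta |Z|^2/2$, where $Z=G/w$ is standard normal. The complement of $\mathcal A$ therefore contributes at most
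$$
\mathbb E\big[|Z|^2;\ |Z|^2>4L\big]\le e^{-L}\,\mathbb E\big[|Z|^2e^{|Z|^2/4}\big]=Ce^{-L}.\qquad\square
$$

Put $C_0=2/\sqrt c$, so that the ball $\mathcal B$ of Theorem 3.1 has radius $2\sqrt{L/\beta}$. Let $S^\circ =G+\sqrt t\,Z_1$, where $Z_1\sim N(0,I_m)$ is independent of $G$.

**Lemma A.3.** *Let $F_s$ and $\Pi_\gamma$ be probability kernels such that*
$$
\Pi _\gamma \ge (1-\varepsilon )\int_{\mathcal B}\varphi _1(s-\gamma )F_s\,ds\qquad (\gamma \in \mathcal B),
$$
*where $0\le\varepsilon\le1/2$. Suppose that $\mathcal E=\mathbb E[1_{\mathcal B}(S^\circ )\mathrm{KL}(F_{S^\circ }\Vert \mu )]$ is finite. Define $D$ from $f_s=1_{\mathcal B}(s)\,dF_s/d\mu$. Then*
$$
\mathbb E\big[1_{\mathcal B}(S^\circ )\mathrm{KL}(F_{S^\circ }\Vert \Pi _{S^\circ })\big]\le \mathcal E-\tfrac12\mathbb ED(G)+C(\varepsilon +e^{-L}) \tag{A.3}
$$
*and*
$$
\sup_{|\gamma |\le L^4}\Vert \Pi _\gamma -\mu \Vert ^2\le 2\varepsilon ^2+CL^{5m}\,\mathbb ED(G). \tag{A.4}
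$$

**Proof.** By convexity, $\mathbb ED(G)\le \mathbb E\int\Psi(f_{S^\circ})\,d\mu\le\mathcal E+1<\infty$.

Put $v_\gamma =\int \varphi _1(s-\gamma )f_s\,ds$. The vector $G'-S^\circ =\beta G-\sqrt tZ_1$ is independent of $S^\circ$, because $\beta w^2=t$. Its covariance matrix is $t(1+\beta)I_m=(1-t)I_m$. Consequently
$$
v_{S^\circ }=\mathbb E[u_{G'}\mid S^\circ ],\qquad u_G=\mathbb E[f_{S^\circ }\mid G].
$$
For $s\in\mathcal B$, the measure $\Pi_s$ dominates $(1-\varepsilon)v_s\,d\mu$. By Jensen's inequality, the left side of (A.3) is therefore at most
$$
\mathcal E+2\varepsilon -\mathbb E\int f_{S^\circ }\log v_{S^\circ }\,d\mu \ \le\ \mathcal E+2\varepsilon -\mathbb E\int u_G\log u_{G'}\,d\mu .
$$
Now use the identity
$$
x\log y=\Psi (x)-d(x,y)+y-1 .
$$
At $(u_G,u_{G'})$ each term on the right is integrable, which also justifies the interchanges above. Moreover, $1-\mathbb E\int u_{G'}d\mu$ is the probability that a $N(0,(w^2+t+1)I_m)$ vector lies outside $\mathcal B$. Since $w^2+t+1\le1/\beta$, this probability is at most $Ce^{-L}$. Lemma A.2 now gives (A.3).

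For $|\gamma|\le L^4\le w$ we have $\varphi _{1-t}(g-\gamma )\le Cw^m\varphi _{w^2}(g)$ for all $g$. Since $v_\gamma=\int\varphi_{1-t}(g-\gamma)u_g\,dg$, convexity yields
$$
\int \Psi (v_\gamma )\,d\mu \le CL^{5m}\,\mathbb ED(G). \tag{A.5}
$$
Finally, $\Vert \Pi _\gamma -\mu \Vert \le \varepsilon +\int (1-v_\gamma )_+\,d\mu$ and $(1-x)_+^2\le 2\Psi (x)$. These give (A.4). $\square$

The next lemma verifies condition (b) for selection rules.

**Lemma A.4.** *Suppose that, given $S=s$, the variable $W$ is chosen in an arbitrary measurable way from*
$$
W_r=b_r+\omega _r(c_r's+\tau _r\xi ),\qquad r=1,\dots ,M.
$$
*Here $b_r$, $\omega_r\ge0$, $c_r$ and $\tau_r$ are constants, with $|c_r|\le1$ and $0<\tau\le\tau_r\le1$. Suppose that $\xi$ has conditional density at most $2$ and conditional second moment at most $9$. Then there is a probability measure $\mu$, depending only on the constants, such that the conditional law $F_s$ of $W$ satisfies*
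$$
\mathrm{KL}(F_s\Vert \mu )\le \log (2\pi M/\tau )+\log (19+2|s|^2).
$$

**Proof.** Let $\mu_r$ be the law of $b_r+\omega_r\zeta$, with $\zeta$ standard Cauchy, and let $\mu=M^{-1}\sum_r\mu_r$. Write $F_s=\sum_rF_{s,r}$, according to the index chosen.

The measure $F_{s,r}$ is bounded above by the conditional law of $W_r$. Hence, at the value $W_r$,
$$
\frac{dF_{s,r}}{d\mu _r}\le \frac{2\pi }{\tau }\big(1+(|s|+|\xi |)^2\big).
$$
This also holds when $\omega_r=0$, since the left side is then at most one. The log-sum inequality gives
$$
\mathrm{KL}(F_s\Vert \mu )\le \sum_r\int \log \Big(M\frac{dF_{s,r}}{d\mu _r}\Big)dF_{s,r}.
$$
Insert the density bound and apply Jensen's inequality. $\square$

The last lemma is a triangular-array argument of the kind used by Beran (1997). For each $n$, let $\mathcal P_n$ be a family of null distributions that contains every fitted distribution $\hat{\mathbb P}_n$. Let $\gamma_n:\mathcal P_n\to\mathbb R^m$ and $r_n:\mathcal P_n\to[0,\infty)$ be given maps. Say that $\mathbb P_n\in\mathcal P_n$ *approaches* $\gamma$, possibly along a subsequence, if $\gamma_n(\mathbb P_n)\to\gamma$ and $r_n(\mathbb P_n)\to0$.

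**Lemma A.5.** *Suppose that, under every sequence approaching any $\gamma$,*
$$
r_n(\hat{\mathbb P}_n)\to 0\ \text{ in probability},\qquad (\gamma _n(\hat{\mathbb P}_n),T_n)\Rightarrow (S,T).
$$
*Here $S\sim N(\gamma,I_m)$, and the conditional law of $T$ given $S$ is free of $\gamma$. Suppose that $T$ has no atoms. If $N=\infty$, suppose also that almost all of its conditional laws have none. Then, for each $k$ and under each such sequence, the cdf of the depth-$k$ value $p_{k,n}$ converges uniformly to the cdf $H_k(\gamma,\cdot)$ of $p_k$ in the limit model.*

**Proof.** We first check that each $H_k(\gamma,\cdot)$ is continuous. For finite $N$ this is clear.

For $N=\infty$, suppose that almost all conditional laws of $p_k$ have no atoms. The limit laws for different $\gamma$ are equivalent, so the functions $H_k(\gamma,\cdot)$ have the same intervals of constancy. The closures of these intervals form a null set, and outside it every $H_k(s,\cdot)$ is injective. Thus almost all conditional laws of $p_{k+1}=H_k(S,p_k)$ have no atoms either.

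The limit model is continuous in total variation, so $H_k$ is jointly continuous.

We now show by induction that $(\gamma_n(\hat{\mathbb P}_n),p_{k,n})\Rightarrow(S,p_k)$ under every approaching sequence. For $k=0$ this is the hypothesis. Suppose it holds for $k$, and let $H_{k,n}(\mathbb P_n,\cdot)$ be the cdf of $p_{k,n}$ under $\mathbb P_n$. By Pólya's theorem and a subsequence argument,
$$
\sup_x\big|H_{k,n}(\mathbb P_n,x)-H_k(\gamma _n(\mathbb P_n),x)\big|\to 0
$$
whenever $\gamma_n(\mathbb P_n)$ is bounded and $r_n(\mathbb P_n)\to0$. The same therefore holds in probability with $\hat{\mathbb P}_n$ in place of $\mathbb P_n$.

It follows that the probability that a bootstrap copy ranks below $p_{k,n}$ is
$$
H_k(\gamma _n(\hat{\mathbb P}_n),p_{k,n})+o_{\mathbb P}(1),
$$
however ties are broken. For $N=\infty$ this probability is $p_{k+1,n}$. For finite $N$ it is the success probability of the conditionally binomial count $J$. In both cases the continuous mapping theorem completes the induction. $\square$

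## Appendix B: Proofs for Section 3

**Proof of Theorem 3.1.** The step from $p_k$ to $p_{k+1}$ is a Markov kernel that depends on the data only through $S$. By induction, the conditional law $F_{k,s}$ of $p_k$ given $S=s$ is free of $\gamma$, and $\Pi_{k,\gamma}=\mathbb E_\gamma F_{k,S}$. By (a), these kernels satisfy the lower bound required in Lemma A.3.

At $S=s$, the step maps $F_{k,s}$ to $F_{k+1,s}$. It maps $\Pi_{k,s}$ to $\lambda$. This follows from the probability integral transform if $N=\infty$, and from exchangeability otherwise. The data processing inequality gives
$$
\mathrm{KL}(F_{k+1,s}\Vert \lambda )\le \mathrm{KL}(F_{k,s}\Vert \Pi _{k,s}). \tag{B.1}
$$

For $k\ge1$ put $\mathcal E_k=\mathbb E[1_{\mathcal B}(S^\circ )\mathrm{KL}(F_{k,S^\circ }\Vert \lambda )]$. Then
$$
\mathcal E_1\le B+C(\varepsilon +e^{-L}).
$$
Under the first alternative in (b), this holds because $F_{1,s}$ has density at most $N+1$. Under the second, it follows from (B.1) and (A.3).

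Let $D_k$ be the function $D$ built from $F_{k,s}$ and $\mu=\lambda$. By (B.1) and (A.3), inductively,
$$
0\le \mathcal E_{k+1}\le \mathcal E_k-\tfrac12\mathbb ED_k(G)+C(\varepsilon +e^{-L}).
$$
Summing over $k$ gives
$$
\sum_{k=1}^K\mathbb ED_k(G)\le 2B+CK(\varepsilon +e^{-L}). \tag{B.2}
$$
Together with (A.4), this proves (3.1). $\square$

**Proof of Theorem 3.2.** Pass to a subsequence that attains the upper limit. Break ties in $T_n$ by independent uniform variables. Let $T_n'$ be the corresponding randomized probability integral transform of $T_n$ under $\mathbb P_{n,\eta_n}$. Ranking by $T_n$ in this way is the same as ranking by $T'_n$ with some rule for ties. The proof of Lemma A.5 allows any such rule.

By tightness, $(S_n,T_n')$ converges under $\mathbb P_{n,\eta_n}$, along a further subsequence, to a law $\mathbb Q$. The marginals of $\mathbb Q$ are $N(0,I_m)$ and $\lambda$. By (3.2) and Le Cam's third lemma (van der Vaart (1998, Theorem 6.6)), the limit under $\eta_n(h_n)$ with $h_n\to h$ is
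$$
\exp (h's-|h|^2/2)\,d\mathbb Q .
$$
Under this law, $S\sim N(h,I_m)$ and $T$ has no atoms. The conditional law of $T$ given $S$ is free of $h$.

Apply Lemma A.5, with $\gamma_n$ the local parameter and $r_n=0$. It shows that the cdfs of $p_1,\dots,p_K$ converge uniformly over bounded sets of $h$. Theorem 3.1 for the limit model, with $\varepsilon=0$ and $L=\lceil\log K\rceil$, gives the first claim.

For the second claim, choose $\eta_n\in H$ nearly attaining the supremum and pass to a convergent subsequence that attains the upper limit. Apply the first claim at $h=0$ and then the Cauchy–Schwarz inequality. $\square$

**Proof of Proposition 3.3.** Center Theorem 3.1 at the center of $\mathcal Q$, and take $L=\lceil\log K\rceil$ with $L^4\ge\sqrt m$. If $k_\delta(\mathcal Q)>K$, then $K\delta^2\le CL^{5m+1}\le CK^{1/3}$. This proves the first claim.

Let $\mathcal Q_0$ be the unit cube centered at zero. Let $\omega(\delta,R)$ be the supremum of $|\mathbb E_\gamma [g(S)1_{\mathcal Q_0}(S)]|$ over $|\gamma|\le R$ and over all $g$ satisfying
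$$
|g|\le 1,\qquad \sup_{\gamma '\in \mathcal Q_0}|\mathbb E_{\gamma '}g(S)|\le \delta .
$$
Then $\omega(\delta,R)\to0$ as $\delta\downarrow0$. Indeed, any weak-$*$ limit of such functions has expectation zero for all $\gamma'\in\mathcal Q_0$. By completeness of the normal family, it vanishes almost everywhere. The functions $1_{\mathcal Q_0}\varphi_1(\cdot-\gamma)$ with $|\gamma|\le R$ form a compact subset of $L^1$, so the convergence is uniform over them.

For a Borel set $A$, put $g_{\mathcal Q}(s)=F_{k_\delta (\mathcal Q),s}(A)-\lambda (A)$. Separate the cubes whose centers lie within distance $R$ of $\gamma$ from the others. For $R>\sqrt m$ this gives
$$
|\mathbb P_\gamma (p^\ast \in A)-\lambda (A)|\le \sum_{\mathcal Q}\big|\mathbb E_\gamma [g_{\mathcal Q}(S)1_{\mathcal Q}(S)]\big|\le CR^m\omega (\delta ,R)+\mathbb P_0(|S|>R-\sqrt m).
$$
Let $\delta\downarrow0$ and then $R\to\infty$. $\square$

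## Appendix C: Proofs for Section 2

Put $\ell =X(X'X)^{-1}a$ and $\mathcal V=\{X\vartheta :a'\vartheta =0\}$. Let $\ell_r$ be the projection of $\ell$ on the span of the regressors in $r$. The column space of $X$ is the orthogonal sum of $\mathcal V$ and the line through $\ell$. Furthermore,
$$
a'\tilde\theta (r)=\ell _r'Y,\qquad \tau _r=|\ell _r|/|\ell |,\qquad \ell _r'\ell /|\ell |=\tau _r|\ell _r|. \tag{C.1}
$$

**Proof of Theorem 2.1.** Fix the true value $(\theta_0,\sigma_0)$ and put $b=a'\theta_0$. Parametrize the null model by $\gamma=(\gamma_1,\gamma_2)\in\mathbb R^{P-1}\times\mathbb R$. Here $\gamma_1$ is the coordinate vector of $X(\theta-\theta_0)/\sigma_0$ in an orthonormal basis of $\mathcal V$, and
$$
\gamma _2=\sqrt{2\nu }\,\log (\sigma /\sigma _0).
$$
Let $S=(S_1,S_2)$ be the coordinates of $(\bar\theta,\bar\sigma)$. This statistic is sufficient, and $m=P$.

Put $R=C_0L^5$. We may assume that $R^3/\sqrt\nu$ is below a small constant depending on $P$, since otherwise the asserted bound is trivial. In particular, $R\le\sqrt\nu$.

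*Condition (a).* The variables $S_1$ and $S_2$ are independent, and
$$
S_1\sim N\big(\gamma _1,\exp (\gamma _2\sqrt{2/\nu })\,I_{P-1}\big).
$$
With $h=\nu/2$, the density of $S_2-\gamma_2$ at $x$ is
$$
\frac{h^{h-1/2}e^{-h}}{\Gamma (h)}\exp \Big\{-h\big(e^{x/\sqrt h}-1-x/\sqrt h\big)\Big\}.
$$
By Stirling's formula and Taylor's theorem, for $\gamma,s\in\mathcal B$ the density of $S$ at $s$ is at least $\exp (-CR^3/\sqrt\nu )\,\varphi _1(s-\gamma )$. So (a) holds with $\varepsilon =CL^{15}/\sqrt\nu$.

*Condition (b).* We have $Y=X\bar\theta +\sqrt\nu \,\bar\sigma \,\Omega$, where $\Omega$ is independent of $S$ and uniform on the unit sphere of $\mathcal V^\perp$. Put
$$
\xi =(\bar\sigma /\sigma _0)\sqrt\nu \ \Omega '\ell /|\ell | .
$$
By (C.1), $a'\tilde\theta(r)-b$ has the form required in Lemma A.4, with $\omega_r=\sigma_0|\ell_r|$. If $\ell_r=0$, then $\omega_r=0$ and the value of $\tau_r$ in that lemma is immaterial.

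For $\nu\ge3$, the variable $\sqrt\nu\,\Omega'\ell/|\ell|$ has variance one and density at most $(2\pi)^{-1/2}$. On $\mathcal B$ we have $e^{-1}\le\bar\sigma/\sigma_0\le e$. Hence Lemma A.4 applies. Passing from $W$ to $p_0=-|W|$ cannot increase the divergence. So (b) holds with the bound $\log(M/\tau)+C\log(2+R)$. For finite $N$ it also holds with $\log(N+1)$.

By Theorem 3.1 and the Cauchy–Schwarz inequality, the squared coverage error is at most
$$
\frac1K\sum_{k=1}^K\Vert \Pi _{k,0}-\lambda \Vert ^2\le CL^{5P}\Big(\frac{BL}K+\frac{L^{15}}{\sqrt\nu }+\frac1K+\frac1\nu \Big).
$$
Since $B\ge\log2$, the claim follows. $\square$

**Proof of Theorem 2.2.** Let $F$ be the error law and $\sigma^2$ its variance. It suffices to treat an arbitrary sequence $\theta_n$, with $b_n=a'\theta_n$, and we may pass to subsequences. Multiplying $T$ by $\sqrt n$ does not change the $p$-values.

Let $\mathcal P_n$ consist of the regression models with $a'\theta=b_n$ and an error law $F'$ of mean zero and finite variance. Let $\gamma_n$ be the orthonormal coordinates of $X(\theta-\theta_n)/\sigma$ in $\mathcal V$. As in Freedman (1981), let $r_n$ be the quadratic Wasserstein distance from $F'$ to $F$.

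Consider a sequence approaching $\gamma$. Its errors can be coupled to i.i.d. errors with law $F$ so that the mean squared difference tends to zero. The residual vectors differ from the error vector by $O_{\mathbb P}(1)$ in Euclidean norm. Hence $r_n(\hat{\mathbb P}_n)\to0$ in probability, and the full-model variance estimator $\hat\sigma^2$ is consistent.

Let $(S_n,V_n)$ be the coordinates of the projections of $(Y-X\theta_n)/\sigma$ on $\mathcal V$ and on $\ell/|\ell|$. Then $S_n=\gamma_n(\hat{\mathbb P}_n)$. By the coupling, the leverage condition and Lindeberg's theorem,
$$
(S_n,V_n)\Rightarrow (S,V)\sim N((\gamma ,0),I_P).
$$

Let $e_1,\dots,e_P$ be the Gram–Schmidt basis of the columns of $X$, and put $d_{n,q}=e_q'X\theta_n/\sigma$. The $q$-th $t$-statistic is $\sigma/\hat\sigma$ times the sum of $d_{n,q}$ and a linear form of norm one in $(S_n,V_n)$. By (C.1),
$$
\sqrt n\,(a'\tilde\theta (q)-b_n)=\sigma \sqrt n\,|\ell _q|\,(c_{n,q}'S_n+\tau _qV_n)-\sigma \sum_{j>q}\sqrt n\,(\ell 'e_j)\,d_{n,j},
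$$
where $|c_{n,q}|\le1$. The numbers $\sqrt n\,\ell'e_j$ are bounded. For $q\ge\mathcal O$, both $\sqrt n|\ell_q|$ and $\tau_q$ have positive limits determined by $Q$ and $a$.

Pass to a subsequence along which all bounded coefficients converge and each $d_{n,q}$ converges in $[-\infty,\infty]$. This choice does not depend on the approaching sequence. Let $q_\ast$ be the largest $q>\mathcal O$ for which the limit of $d_{n,q}$ is infinite, with $q_\ast=\mathcal O$ if there is none.

With probability tending to one, the selected order is at least $q_\ast$. For such orders the last sum converges to a finite limit. The boundaries of the remaining tests have limiting probability zero. Therefore $(S_n,\sqrt n\,T)\Rightarrow(S,|W|)$, where $W$ is a fixed function of $(S,V)$. It has the form required in Lemma A.4, with $\xi=V$ and all $\omega_r>0$.

The conditional laws of $|W|$ have no atoms, so Lemma A.5 applies. In the limit model, use Theorem 3.1 with $m=P-1$, $\varepsilon=0$, $L=\lceil\log K\rceil$ and $B\le CL$. The Cauchy–Schwarz inequality gives the result. $\square$

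**Proof of Proposition 2.3.** Fix $j\geq1$ and $L$. Use the coordinates from the proof of Theorem 2.1, centered at an arbitrary null parameter. For large $n$, conditions (a) and (b) hold uniformly in that parameter and in $b$, with $\varepsilon\to0$ and $B$ bounded.

Let $v_0$ be the function from the proof of Lemma A.3, built from $F_{j,s}$. By (A.5) and (B.2), $\int\Psi(v_0)\,d\lambda$ is uniformly bounded. The functions $v_0$ are therefore uniformly integrable. Moreover,
$$
\Pi _{j,0}([0,x])\le \varepsilon +\int_{\mathcal B^c}\varphi _1+\int_0^xv_0\,d\lambda .
$$
Let $n\to\infty$, then $x\downarrow0$, and then $L\to\infty$. This yields
$$
\lim_{x\downarrow 0}\ \limsup_{n\to \infty }\ \sup_{\theta ,\sigma }\mathbb P_{\theta ,\sigma }\big(p_j(a'\theta )\le x\big)=0 .
$$

Starting from $\alpha_k=\alpha$, we can thus choose $\alpha_{k-1},\dots,\alpha_1>0$ such that, for large $n$, every null probability of $\{p_j\le\alpha_j\}$ is at most $\alpha_{j+1}$. Then $p_j\le\alpha_j$ implies $p_{j+1}\le\alpha_{j+1}$. Take $\alpha'=\alpha_1$. $\square$

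**Proof of Theorem 2.4.** For functions of $(v,z)$ define
$$
(\mathcal Tg)(v,z)=\mathbb E\,g\big(v,\ z+\rho v+\sqrt{1-\rho ^2}\,\zeta \big),\qquad \zeta \sim N(0,1).
$$
Put $\psi _0(v,z)=\psi(z)$ and $\psi _{k+1}=\psi_k-\mathcal T\psi _k$. Each $\psi_k$ is bounded and Lipschitz.

If $|R_k-V|\le\delta$, then $\Phi(x-\delta)\le J_k(\gamma,x)\le\Phi(x+\delta)$, and so $|R_{k+1}-R_k|\le\delta$. By induction, $|R_k-V|\le2^k\epsilon\sup|\psi|$.

We claim that
$$
R_k=V-\epsilon \psi _k(V,Z)+o(\epsilon ),
$$
uniformly in $Z$ and in $V$ over compact sets. This is true for $k=0$. Suppose it holds for $k$. The events $\{R_k\le x\}$ and $\{V\le x\}$ can differ only when $|V-x|=O(\epsilon)$. In that region, $R_k=V-\epsilon\psi_k(x,Z)+o(\epsilon)$. Given $Z$, the variable $V$ is normal with variance $1-\rho^2>0$. Conditioning on $Z$ and expanding therefore gives
$$
J_k(\gamma ,x)=\Phi (x)+\epsilon \,\Phi '(x)\,(\mathcal T\psi _k)(x,\gamma )+o(\epsilon ),
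$$
uniformly in $\gamma$ and in $x$ over compact sets. Substituting this in the definition of $R_{k+1}$ proves the claim for $k+1$. It also proves the stated expansion, with
$$
A_k=\Phi '(x)\sum_{j=0}^k(-1)^j\binom kj(\mathcal T^{j+1}\psi _0)(x,\cdot ). \tag{C.2}
$$

At the frequency $\omega=\pi/(\rho x)$, the Fourier multiplier of $\mathcal T$ equals $-q$, where $q=\exp(-(1-\rho^2)\omega^2/2)$. The Fourier transform of $\psi$ does not vanish at $\omega$. Hence $\int|A_k|\ge c(1+q)^k$.

The function $\mathcal T^{j+1}\psi_0(x,\cdot)$ is the convolution of $\psi$ with a normal law whose mean and variance are $O(j+1)$. For $C$ large, its $L^1$ norm outside $[-Ck,Ck]$ is at most $2^{-k}$, for all $0\le j\le k$ and $k\geq1$. By (C.2),
$$
\int_{-Ck}^{Ck}|A_k|\ge c(1+q)^k-1 .
$$
Dividing by $2Ck$ gives the lower bound for large $k$. $\square$
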